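\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\elic}{\mathrm{elic}_{\mathrm{cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Conditional Value at Risk Has Convex Elicitation Complexity Three}
\author{Claude}
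\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional value at risk (CVaR), or expected shortfall, is not the minimizer of any expected loss. It can be elicited together with a quantile, but the losses that do so are non-convex in that pair. Finocchiaro, Frongillo, and Waggoner proved that a convex surrogate for CVaR needs at least two predictions and conjectured that it needs at least three. To our knowledge, no finite upper bound was known. We show that for outcomes on the real line the answer is exactly three. The upper bound is an explicit loss whose excess risk controls the squared error in CVaR for every distribution with a finite mean. The lower bound assumes no smoothness of the loss and no regularity of the link. More generally, a spectral risk measure with $k$ quantile levels has convex elicitation complexity $k+2$ on the real line and $k+1$ on every other interval. Finally, we show that a differentiable convex surrogate for CVaR does not exist in any finite dimension.
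\end{abstract}

\section{Introduction}
\label{sec:intro}

Regression learns a statistic of the conditional distribution of an outcome by minimizing an average loss. The squared loss yields the mean, and the pinball loss yields a quantile. When no loss yields the desired statistic, one can predict several numbers and combine them through a link function, as when the variance is computed from two moments. The learner wants few predictions, since each is a function to be fitted. The learner also wants a convex loss, so that fitting a linear or kernel model is a convex problem. The least number of predictions for which a convex loss exists is the \emph{convex elicitation complexity} of the statistic.

Conditional value at risk (CVaR) is a central case. It is the average outcome in the worst $1-\alpha$ fraction of cases, and it is a standard measure of tail risk in banking regulation and risk-averse learning. No loss elicits it alone \citep{gneiting2011}. \citet{fissler2016} showed that it can be elicited jointly with the $\alpha$-quantile, but their losses are not convex in this pair \citep{fissler2017}.

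This leaves open what a convex loss can do with other predictions, or with more of them. \citet{finocchiaro2021} proved that at least two predictions are needed. They conjectured that at least three are needed, so that convexity has a price for CVaR. Their method bounds the dimension by the codimension of a set of distributions that share an optimal prediction. It cannot go beyond two here, because fixing the quantile and the CVaR imposes only two linear constraints. In the other direction, we know of no earlier convex surrogate for CVaR in any finite dimension.

We prove the conjecture for outcomes on the real line and give a matching construction. The loss
\begin{equation}
\label{eq:headline}
L(z,a,m;y)=z+\frac{(ay-z)_+}{1-\alpha}+\frac{a^2+m^2}{2}-(a+m)\Big(1+\frac{y_+}{1-\alpha}\Big)
\end{equation}
is convex on $\R^3$, and $m-a$ equals the CVaR at every minimizer of its expectation. The coordinate $a$ is a weight on the quantile loss. The lower bound shows that any two-dimensional convex surrogate must contain such a weight as a linear coordinate. Concavity of CVaR in the distribution bounds this coordinate from below, whereas a loss that is finite on all of $\R^2$ drives it to $-\infty$.

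There are three results. First, we construct convex surrogates for CVaR, and more generally for the Bayes risks of convex losses; the loss \eqref{eq:headline} comes with a distribution-free regret bound. Second, we determine the complexity of spectral risk measures (Theorem~\ref{thm:main}). With $k$ quantile levels it is $k+2$ on the real line and $k+1$ when the outcomes are bounded on at least one side. Third, we show that the kink in \eqref{eq:headline} cannot be removed by adding predictions (Theorem~\ref{thm:smooth}).

\subsection{Related Works}

\paragraph{Elicitation complexity.}
The study of which statistics minimize an expected loss goes back to \citet{osband1985} and \citet{lambert2008}. Osband's principle writes the gradient of an expected loss as a matrix times an identification function. \citet{fissler2016} prove it for vector-valued statistics under smoothness assumptions. \citet{frongillo2021} show that the Bayes risk of a $k$-dimensional loss can be elicited with $k+1$ predictions by a loss that is generally non-convex, and they prove matching lower bounds. We use their observation that a Bayes risk is constant on a segment of distributions only if these share a minimizer. \citet{jia2026} separates identification from identifiable elicitation for central moments, a question that does not involve convexity.

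\paragraph{Convex surrogates.}
\citet{bartlett2006} relate surrogate regret to target regret in binary classification. \citet{ramaswamy2016} bound the dimension of calibrated convex surrogates for finite problems, and \citet{agarwal2015} connect calibration with elicitation. \citet{finocchiaro2018} obtain convex losses for scalar statistics of finitely many outcomes by reweighting an identification function. \citet{finocchiaro2021} show that consistency implies indirect elicitation and extend dimension lower bounds to continuous statistics. The rank argument that gives our preliminary bound of $k+1$ is the one of \citet{ramaswamy2016} and \citet{finocchiaro2021}. The new part of the lower bound is the exclusion of dimension $k+1$.

\paragraph{Expected shortfall regression.}
Existing methods minimize a non-convex joint loss \citep{dimitriadis2019,patton2019}, fit the quantile and the shortfall in two stages \citep{he2023}, or minimize a convex functional that is not an expected loss \citep{rockafellar2014}. Our $(k+1)$-dimensional losses are losses of the Fissler--Ziegel and Frongillo--Kash form, written in other coordinates. The change of coordinates is the perspective transform, a classical way to make joint estimation of location and scale convex \citep{olsen1978,huber1981}.

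\section{Problem Setup}
\label{sec:setup}

The outcome $Y$ takes values in a nondegenerate interval $\cY\subseteq\R$. Let $\cP$ be a convex class of distributions on $\cY$ with finite means. In regression, these are the possible conditional distributions of $Y$ given the features. We write $F_p$ for the distribution function of $p$. A number $q$ is an $\alpha$-quantile of $p$ if $p(Y<q)\le\alpha\le p(Y\le q)$.

For $\alpha\in(0,1)$,
\[
\CVaR_\alpha(p)=\min_{q\in\R}\Big\{q+\frac{\E_p(Y-q)_+}{1-\alpha}\Big\},
\]
and the minimizers are exactly the $\alpha$-quantiles \citep{rockafellar2002}. Replacing $Y$ by $-Y$ gives the lower-tail convention. Let $\CVaR_0$ be the mean. A \emph{spectral risk measure} \citep{acerbi2002} is a mixture
\[
R(p)=\int_{[0,1)}\CVaR_\alpha(p)\,\mu(\mathrm d\alpha),
\]
where $\mu$ is a probability measure. We assume that $R$ is finite on $\cP$. Let $k$ be the number of points of the support of $\mu$ in $(0,1)$, and assume $1\le k\le\infty$. A single CVaR has $k=1$.

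When $k$ is finite, denote these points by $\alpha_1<\dots<\alpha_k$. Set $\alpha_0=0$, $\alpha_{k+1}=1$, and $w_j=\mu(\{\alpha_j\})$ for $0\le j\le k$. For $q\in\R^k$ and $y\in\R$, define
\begin{equation}
\label{eq:S}
S(q,y)=w_0y+\sum_{j=1}^k w_j\Big(q_j+\frac{(y-q_j)_+}{1-\alpha_j}\Big),
\qquad S_p(q)=\E_pS(q,Y).
\end{equation}
Then $R(p)=\min_qS_p(q)$, that is, $R$ is the Bayes risk of $S$. The minimizers are the \emph{quantile vectors} of $p$, whose $j$-th entry is an $\alpha_j$-quantile. Replacing $Y$ by $cY+t$ with $c>0$ replaces $R$ by $cR+t$.

\paragraph{Convex surrogates.}
We use the notion of indirect convex elicitation of \citet{finocchiaro2021}.

\begin{definition}[Convex elicitation complexity]
\label{def:surrogate}
A \emph{convex surrogate} for $R$ of dimension $d$ consists of a loss $L:\R^d\times\cY\to\R$ and a link $\psi:\R^d\to\R$ with the following properties.
\begin{itemize}
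\item $L(\cdot\,;y)$ is convex for every $y$, and $L(u;\cdot)$ is $p$-integrable for every $u\in\R^d$ and $p\in\cP$.
\item For every $p\in\cP$, the expected loss $\ell_p(u)=\E_pL(u;Y)$ has a nonempty set of minimizers $\Gamma(p)$, and $\psi(u)=R(p)$ for all $u\in\Gamma(p)$.
\end{itemize}
The least such $d$ is denoted by $\elic(R)$. It is infinite if there is no convex surrogate.
\end{definition}

The link is arbitrary, and minimizers need not be unique. The loss is finite on all of $\R^d$, so it can be applied to the output of an unconstrained model. Our upper bounds hold for every $\cP$. A lower bound needs enough distributions.

\begin{assumption}
\label{assm:rich}
$\cP$ contains a convex subclass $\cP_0$ such that
\begin{itemize}
\item every $p\in\cP_0$ has a continuous distribution function and a unique $\alpha$-quantile for each $\alpha\in(0,1)$;
\item $\inf_{p\in\cP_0}\E_p|Y-y|=0$ for every $y$ in the interior of $\cY$.
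\end{itemize}
\end{assumption}

On the real line, $\cP_0$ can be the class of finite Gaussian mixtures. On any interval, it can be the class of compactly supported continuous densities whose positivity set is an open interval containing a fixed interior point of $\cY$. In particular, the assumption holds when $\cP$ consists of all distributions, or all continuous densities, with a finite mean. For $k<\infty$ and $p\in\cP_0$, we write $q^p$ for the unique quantile vector.

\section{Convex Surrogates for Bayes Risks}
\label{sec:upper}

We first convexify a weighted loss on a half-space of predictions. We then remove the constraint at the cost of one more prediction, and show that a bound on the outcomes avoids this cost. Throughout this section $k$ is finite. All proofs are in Appendix~\ref{apd:proofs}.

\subsection{Weighted Loss and Its Perspective}

Multiplying $S(q,y)$ by a weight $a>0$ does not change the optimal $q$. The derivative of the product with respect to $a$ is $S(q,y)$, whose expectation at the optimal $q$ is $R(p)$. After a penalty on $a$ is added, the optimal weight therefore reveals $R(p)$. The product is not convex in $(q,a)$: where $S$ is affine in $q$ with nonzero slope, the Hessian has a zero diagonal entry and a nonzero entry in the same row. Predicting $z=aq$ in place of $q$ removes this obstruction.

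\begin{proposition}[Constrained predictions]
\label{prop:perspective}
Let $S:\R^k\times\cY\to\R$ be any loss that is convex in its first argument, is integrable under every $p\in\cP$, and attains its Bayes risk $R(p)=\min_qS_p(q)$. Then
\[
L(z,a;y)=aS(z/a,y)+a\log a-a
\]
is convex on $\R^k\times(0,\infty)$. Its expectation is minimized exactly when $a=\exp(-R(p))$ and $z/a\in\argmin S_p$.
\end{proposition}

This loss does not satisfy Definition~\ref{def:surrogate}, because it is defined only for $a>0$. For the loss \eqref{eq:S}, its slope in $a$ is unbounded near $a=0$, so it has no finite convex extension.

\subsection{Unconstrained Predictions and Surrogate Regret}

To keep the optimal weight positive without a barrier, we reward it at a rate that depends on the outcome and exceeds $R(p)$ on average. One more coordinate predicts this average, so that the link can subtract it. Recall that a function is sublinear if it is convex and positively homogeneous.

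\begin{proposition}[Unconstrained predictions]
\label{prop:upper}
In the setting of Proposition~\ref{prop:perspective}, suppose that $S(q,y)=\widehat S(q,1;y)$, where $\widehat S(z,a;y)$ is finite and sublinear in $(z,a)\in\R^{k+1}$ and integrable under every $p\in\cP$. Define
\[
L(z,a,m;y)=\widehat S(z,a;y)+\frac{a^2+m^2}{2}-(a+m)\big(1+S(0,y)\big),
\qquad \psi(z,a,m)=m-a.
\]
Then $(L,\psi)$ is a convex surrogate for $R$ of dimension $k+2$. Every minimizer of $\ell_p$ has $a\ge1$ and $z/a\in\argmin S_p$. Moreover, for all $u\in\R^{k+2}$ and $p\in\cP$,
\begin{equation}
\label{eq:regret}
\big(\psi(u)-R(p)\big)^2\le4\big(\ell_p(u)-\min\ell_p\big).
\end{equation}
\end{proposition}

\begin{example}[Spectral risk measures]
\label{eg:spectral}
For the loss \eqref{eq:S}, take $\widehat S(z,a;y)=S(z,ay)$. For a single CVaR this gives \eqref{eq:headline}. The proposition also covers any maximum of finitely many affine functions of $q$ with integrable coefficients: multiply each intercept by $a$.
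\end{example}

Inequality \eqref{eq:regret} needs no lower bound on a density at the quantile. Applying it to the conditional distribution $p_X$ of $Y$ given features $X$ yields, for any predictor $f$,
\[
\E\big(\psi(f(X))-R(p_X)\big)^2\le4\,\E\big[\ell_{p_X}(f(X))-\min\ell_{p_X}\big].
\]
The expectation on the right is the excess surrogate risk, so the surrogate is consistent. For a restricted model class, this excess risk includes the approximation error in all of $z$, $a$, and $m$.

\subsection{Outcomes Bounded on One Side}

An upper bound on the outcome provides a constant reward rate, which makes $m$ unnecessary. A lower bound allows the weight to be an exponential, which is positive without any constraint.

\begin{proposition}[Half-lines]
\label{prop:halfline}
Let $S$ be given by \eqref{eq:S}. Each of the following is a convex surrogate for $R$ of dimension $k+1$:
\begin{align*}
\cY\subseteq(-\infty,M]:&\quad L(z,a;y)=S(z,ay)+\tfrac12a^2-(M+1)a, &&\psi=M+1-a;\\
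\cY\subseteq[M,\infty):&\quad L(z,\sigma;y)=S\big(z,(y-M+1)\exp(-\sigma)\big)+\sigma, &&\psi=M-1+\exp(\sigma).
\end{align*}
\end{proposition}

\section{Prediction Dimension for Spectral Risk Measures}
\label{sec:lower}

We now show that the extra coordinate is necessary on the real line. We suppose that a convex surrogate of dimension $k+1$ exists and determine its structure in three steps. Its gradient is a weighted identification function, the weight on the risk component has a fixed direction, and that weight also has a fixed length. In Sections~\ref{subsec:gradient} and~\ref{subsec:rigidity}, $R$ is a spectral risk measure with $k<\infty$, and Assumption~\ref{assm:rich} holds.

\subsection{Gradient Representation}
\label{subsec:gradient}

For $(q,e)\in\R^k\times\R$, define the identification function
\[
W_{q,e}(p)=\big(F_p(q_1)-\alpha_1,\ \dots,\ F_p(q_k)-\alpha_k,\ S_p(q)-e\big)^\top.
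\]
It is affine in $p$. For $p\in\cP_0$, it vanishes exactly when $(q,e)=(q^p,R(p))$.

\begin{definition}
A \emph{gapped distribution} is $\nu=\sum_{j=0}^k(\alpha_{j+1}-\alpha_j)\delta_{y_j}$, where $y_0<\dots<y_k$ lie in the interior of $\cY$. Its \emph{box} is $Q_\nu=\prod_{j=1}^k(y_{j-1},y_j)$. Let
\[
\cA=\{(q,R(\nu)):\nu\text{ is gapped and }q\in Q_\nu\}.
\]
\end{definition}

Every $q\in Q_\nu$ is a quantile vector of $\nu$, with $F_\nu(q_j)=\alpha_j$. Hence
\begin{equation}
\label{eq:gapped}
W_{q,e}(\nu)=(0,\dots,0,R(\nu)-e)^\top\qquad\text{for all }q\in Q_\nu.
\end{equation}
Gapped distributions need not belong to $\cP$. They enter only as limits of members of $\cP_0$.

\begin{proposition}[Gradient representation]
\label{prop:gradient}
Every convex surrogate for $R$ has dimension $d\ge k+1$. If $d=k+1$, there are a connected open set $\Omega\subseteq\R^d$, a continuous surjection $u\mapsto(q(u),e(u))$ from $\Omega$ onto $\cA$, and a continuous family of invertible matrices $h(u)$ with the following property. For all $p\in\cP_0$ and $u\in\Omega$, the function $\ell_p$ is differentiable at $u$, and
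\begin{equation}
\label{eq:gradient}
\nabla\ell_p(u)=h(u)\,W_{q(u),e(u)}(p).
\end{equation}
\end{proposition}

This is a form of Osband's principle in which differentiability is a conclusion. The coordinates $u$ are arbitrary, and the map from $\Omega$ to $\cA$ need not be injective or differentiable.

\subsection{Rigidity under Convexity}
\label{subsec:rigidity}

Let $b(u)$ be the last column of $h(u)$. By \eqref{eq:gapped}, near a gapped distribution the gradient \eqref{eq:gradient} reduces to $(R(\nu)-e(u))\,b(u)$. Gradients of convex functions are monotone, and the scalar factor can have either sign. These two facts prevent $b$ from turning.

\begin{proposition}[Fixed direction]
\label{prop:direction}
If $\cY=\R$ and $d=k+1$, there is a unit vector $\xi$ such that $b(u)=\beta(u)\xi$ with $\beta(u)>0$ for all $u\in\Omega$.
\end{proposition}

We can now minimize over the directions orthogonal to $\xi$. Define the \emph{profile loss}
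\[
\Phi_p(s)=\inf\{\ell_p(u):\ip{\xi}{u}=s\},\qquad s\in\R.
\]
It is finite and convex in $s$, because $\ell_p$ is finite, convex, and bounded below. It is concave in $p$, as an infimum of affine functions of $p$.

\begin{proposition}[Fixed length]
\label{prop:profile}
Let $\cY=\R$ and $d=k+1$, and fix a gapped distribution $\nu$. There are a constant $\beta>0$, a set $E$ consisting of all but countably many points of $(R(\nu),\infty)$, and a strictly decreasing map $e\mapsto s_e$ on $E$ such that
\begin{equation}
\label{eq:profile}
\Phi_p'(s_e)=\beta\,(R(p)-e)
\end{equation}
for every $e\in E$ and every $p\in\cP_0$ with $q^p\in Q_\nu$.
\end{proposition}

\subsection{Exact Complexity}

Integrating \eqref{eq:profile} shows that $s$ and $p$ interact in $\Phi_p(s)$ only through the term $\beta sR(p)$. Since $\Phi_p$ is finite on $\R$, its slope can tend to $-\infty$ only if $s_e\to-\infty$. For very negative $s$, the term $\beta sR(p)$ is convex in $p$ and dominates the others. This contradicts the concavity of $\Phi_p(s)$ in $p$, and leads to the main result.

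\begin{theorem}[Convex elicitation complexity]
\label{thm:main}
Let $R$ be a spectral risk measure with $1\le k\le\infty$ levels in $(0,1)$. Under Assumption~\ref{assm:rich},
\[
\elic(R)=
\begin{cases}
k+2,&\text{if }\cY=\R,\\
k+1,&\text{if }\cY\ne\R.
\end{cases}
\]
In particular, $\elic(\CVaR_\alpha)=3$ on the real line for every $\alpha\in(0,1)$.
\end{theorem}

\begin{remark}[Role of the hypotheses]
The bound $k+2$ uses two features of the problem: the loss is finite on all of $\R^d$, and the outcomes are unbounded in both directions. Propositions~\ref{prop:perspective} and~\ref{prop:halfline} show that neither can be dropped. Convexity is used only for the expected losses $\ell_p$ with $p\in\cP_0$.
\end{remark}

\section{Boundaries of Convex Elicitation: Differentiable Losses}
\label{sec:smooth}

All our surrogates for CVaR have a kink. Smooth losses are easier to optimize, so one might hope to trade the kink for additional predictions. The next theorem rules this out. It requires only that $\cP$ contain the smooth perturbations of one density near one quantile.

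\begin{theorem}[No differentiable surrogate]
\label{thm:smooth}
Let $R$ be a spectral risk measure with $1\le k<\infty$. Let $p_0$ be a density that is continuous and positive on an open interval $I$ containing an $\alpha_1$-quantile of $p_0$. Suppose that $\cP$ contains every probability density $p_0+\varphi$ with $\varphi\in C_c^\infty(I)$. Then $R$ has no convex surrogate, of any finite dimension, for which $L(\cdot\,;y)$ is differentiable for every $y$.
\end{theorem}

At an optimal prediction, the constant function and the coordinates of the gradient must span the step function $\mathbf 1\{y\le q_1\}$. This function jumps when $q_1$ crosses $y$, whereas the gradient of a differentiable convex loss is continuous in the prediction. The theorem excludes in particular all differentiable strictly convex or strongly convex losses.

\section{Summary}

On the real line, learning CVaR by minimizing one unconstrained convex loss takes exactly three predictions. Two suffice if the outcome is bounded on one side or if one prediction is constrained to be positive. No finite number suffices if the loss must also be differentiable. For spectral risk measures, each further quantile level costs one further prediction.

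Two cases are not covered. Our lower bounds need continuous distributions in $\cP$, so they do not apply to classes that contain only discrete distributions. We also do not know whether CVaR has a strictly convex surrogate that is not differentiable.

\appendix

\section{Proofs}
\label{apd:proofs}

We use the following standard facts about finite convex functions on $\R^d$ \citep[Sections~23--25]{rockafellar1970}.
\begin{itemize}
\item Subdifferentials are nonempty, and the subdifferential of a positive combination is the same combination of the subdifferentials.
\item The function is differentiable at $u$ exactly when it has a single subgradient at $u$.
\item If it is differentiable at $u$ and $u_n\to u$, then any subgradients at $u_n$ converge to the gradient at $u$.
\end{itemize}
We also use that a convex subset of $\R^d$ has the same interior as its closure. For a vector $\lambda$ with positive entries and distributions $p_1,\dots,p_N$, we write $p_\lambda=\sum_i\lambda_ip_i/\sum_i\lambda_i$.

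\subsection{Proofs of Propositions~\ref{prop:perspective}, \ref{prop:upper}, and~\ref{prop:halfline}}

\begin{proof}[Proof of Proposition~\ref{prop:perspective}]
The perspective of a convex function is convex, and so is $a\log a-a$. For fixed $a>0$, the expected loss is minimized exactly when $z/a\in\argmin S_p$. Its value is then $aR(p)+a\log a-a$. This function of $a$ is strictly convex with derivative $R(p)+\log a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Convexity and integrability of $L$ are immediate. Fix $p$, and write $R=R(p)$ and $\widehat S_p(z,a)=\E_p\widehat S(z,a;Y)$. We claim that
\begin{equation}
\label{eq:linear-minorant}
\widehat S_p(z,a)\ge aR\qquad\text{for all }(z,a)\in\R^{k+1}.
\end{equation}
For $a>0$ we have $\widehat S_p(z,a)=aS_p(z/a)$, so the claim holds, with equality exactly when $z/a\in\argmin S_p$. For $a\le0$, choose $q\in\argmin S_p$ and $a'>-a$. Subadditivity gives
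\[
\widehat S_p(z,a)+a'R=\widehat S_p(z,a)+\widehat S_p(a'q,a')\ge\widehat S_p(z+a'q,a+a')\ge(a+a')R,
\]
which proves \eqref{eq:linear-minorant}.

Set $m^*=1+S_p(0)$ and $a^*=m^*-R\ge1$. Completing the squares,
\[
\ell_p(z,a,m)=\big[\widehat S_p(z,a)-aR\big]+\tfrac12(a-a^*)^2+\tfrac12(m-m^*)^2-\tfrac12\big((a^*)^2+(m^*)^2\big).
\]
The first three terms are nonnegative. They vanish together exactly when $a=a^*$, $m=m^*$, and $z/a^*\in\argmin S_p$, which identifies the minimizers. Finally, $\psi(u)-R=(m-m^*)-(a-a^*)$, so
\[
(\psi(u)-R)^2\le2(m-m^*)^2+2(a-a^*)^2\le4\big(\ell_p(u)-\min\ell_p\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halfline}]
In the first case, the loss is convex and $R(p)\le M$. Thus $a^*=M+1-R(p)\ge1$. With $\widehat S(z,a;y)=S(z,ay)$, the expected loss equals
\[
\big[\widehat S_p(z,a)-aR(p)\big]+\tfrac12(a-a^*)^2
\]
up to a constant. By \eqref{eq:linear-minorant} and its equality case, minimizers exist and all have $a=a^*$.

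In the second case, $y-M+1\ge1$, so $(y-M+1)\exp(-\sigma)$ is convex in $\sigma$. The function $S$ is jointly convex and nondecreasing in its last argument. Hence $L$ is convex. For fixed $\sigma$, the minimum of the expected loss over $z$ is attained and equals $(R(p)-M+1)\exp(-\sigma)+\sigma$. Since $R(p)\ge M$, this has the unique minimizer $\sigma=\log(R(p)-M+1)$.
\end{proof}

\subsection{Two Auxiliary Lemmas}

In this subsection $k<\infty$, and $S$ is given by \eqref{eq:S}. The first lemma is the observation of \citet{frongillo2021} mentioned in the introduction.

\begin{lemma}
\label{lem:concave}
Let $p,p'$ have finite means, and let $\bar p=\theta p+(1-\theta)p'$ with $0<\theta<1$. Then $R(\bar p)\ge\theta R(p)+(1-\theta)R(p')$. If equality holds, every quantile vector of $\bar p$ is a quantile vector of both $p$ and $p'$.

Consequently, for any convex surrogate, if $p,p'\in\cP_0$ and $\Gamma(p)\cap\Gamma(p')\ne\emptyset$, then $(q^p,R(p))=(q^{p'},R(p'))$.
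\end{lemma}

\begin{proof}
If $q$ is a quantile vector of $\bar p$, then $R(\bar p)=\theta S_p(q)+(1-\theta)S_{p'}(q)$. This gives the inequality, and equality forces $q$ to minimize both $S_p$ and $S_{p'}$. If $u\in\Gamma(p)\cap\Gamma(p')$, then $u\in\Gamma(\bar p)$ as well. Hence $R$ equals $\psi(u)$ at all three distributions, and equality holds.
\end{proof}

The function $S(q,\cdot)$ is Lipschitz with constant $\kappa=w_0+\sum_{j=1}^kw_j/(1-\alpha_j)>0$, and it is affine with slope $\kappa$ above $\max_jq_j$. Let $\pi$ be a distribution with finitely many atoms, all in the interior of $\cY$. Approximating each atom as in Assumption~\ref{assm:rich} and mixing gives $p_n\in\cP_0$ such that
\begin{equation}
\label{eq:approx}
\sup_q|S_{p_n}(q)-S_\pi(q)|\to0,
\quad\text{and}\quad
F_{p_n}\to F_\pi\text{ uniformly on compact sets without atoms of }\pi.
\end{equation}

\begin{definition}
A \emph{frame} at $(q,e)\in\cA$ consists of $p_1,\dots,p_N\in\cP_0$ and a probability vector $\lambda$ with positive entries such that the matrix $W$ with columns $W_{q,e}(p_i)$ has rank $k+1$ and satisfies $W\lambda=0$.
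\end{definition}

For such a frame, $p_\lambda$ has quantile vector $q$ and risk $e$.

\begin{lemma}
\label{lem:frame}
The set $\cA$ is nonempty, open, and connected. Under Assumption~\ref{assm:rich}, there is a frame at each of its points.
\end{lemma}

\begin{proof}
The tuples with $y_0<q_1<y_1<\dots<q_k<y_k$ in the interior of $\cY$ form a nonempty convex open set. The set $\cA$ is its image under the continuous map
\[
(y,q)\mapsto\Big(q,\ \sum_{j=0}^k(\alpha_{j+1}-\alpha_j)S(q,y_j)\Big),
\]
so it is nonempty and connected. The last coordinate is affine in $y_k$ with slope $(1-\alpha_k)\kappa>0$. Any small change of $(q,e)$ can thus be matched by a small move of $y_k$, so $\cA$ is open.

Fix $(q,e)\in\cA$ and a gapped $\nu$ with $q\in Q_\nu$ and $R(\nu)=e$. By changing the masses of $\nu$ slightly, we can give the first $k$ entries of $W_{q,e}$ any values near zero. By then moving $y_k$, we can give the last entry any value near zero without affecting the others. By \eqref{eq:approx}, the closure of the convex set $W_{q,e}(\cP_0)$ contains a neighborhood of zero. Hence so does the set itself. Choose $2(k+1)$ members of $\cP_0$ whose images are $\pm\varepsilon$ times the coordinate vectors, and give them equal weights.
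\end{proof}

\subsection{Proof of Proposition~\ref{prop:gradient}}

\begin{proof}
Let $\Omega$ be the union of the sets $\Gamma(p_\lambda)$ over all frames at all points of $\cA$. If $u\in\Gamma(p_\lambda)$ for a frame at $(q,e)$, set $(q(u),e(u))=(q,e)$. This is well defined by Lemma~\ref{lem:concave}, and it is onto $\cA$ by Lemma~\ref{lem:frame}. Fix such a $u$ and such a frame.

\medskip\noindent\textbf{Step 1: rank.}
Since $0\in\partial\ell_{p_\lambda}(u)$, there is a $d\times N$ matrix $V$ with columns $V_i\in\partial\ell_{p_i}(u)$ and $V\lambda=0$. Let $c\in\ker V$. For small $t>0$, the vector $\lambda+tc$ has positive entries and lies in $\ker V$, so $u\in\Gamma(p_{\lambda+tc})$. By Lemma~\ref{lem:concave}, $p_{\lambda+tc}$ has quantile vector $q$ and risk $e$. Thus $W(\lambda+tc)=0$, and so $Wc=0$. We have shown that $\ker V\subseteq\ker W$. Therefore
\[
d\ge\operatorname{rank}V\ge\operatorname{rank}W=k+1.
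\]
From now on let $d=k+1$. Then the two kernels coincide, and $V=h(u)W$ for an invertible matrix $h(u)$.

\medskip\noindent\textbf{Step 2: differentiability.}
Let $p\in\cP_0$ and $g\in\partial\ell_p(u)$. Since $V$ is onto, there is $c$ with $Vc=-g$. For small $t>0$, the normalization of
\[
\sum_i(\lambda_i+tc_i)p_i+tp
\]
belongs to $\cP_0$. Its expected loss has the subgradient zero at $u$. Lemma~\ref{lem:concave} now gives $W(\lambda+tc)+tW_{q,e}(p)=0$, that is, $Wc=-W_{q,e}(p)$. Hence
\[
g=-h(u)Wc=h(u)W_{q,e}(p).
\]
The subgradient is therefore unique, which proves \eqref{eq:gradient}. The formula also shows that $h(u)$ does not depend on the frame.

By \eqref{eq:gradient}, a point of $\Omega$ lying over $(q,e)$ minimizes $\ell_p$ for every $p\in\cP_0$ with $(q^p,R(p))=(q,e)$. Thus the fiber of $\Omega$ over $(q,e)$ equals $\Gamma(p_\lambda)$ for any frame at $(q,e)$. In particular, each fiber is convex.

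\medskip\noindent\textbf{Step 3: openness and continuity.}
Let $u_n\to u$ in $\R^d$, and let $V^n$ have columns in $\partial\ell_{p_i}(u_n)$. By Step~2, $V^n\to V$. Since $V$ has full row rank, the orthogonal projection $\lambda^n$ of $\lambda$ onto $\ker V^n$ converges to $\lambda$. For large $n$ it has positive entries, and then $u_n\in\Gamma(p_{\lambda^n})$.

The distribution functions of $p_{\lambda^n}$ converge uniformly to that of $p_\lambda$, whose quantiles are unique. Hence the quantile vectors $q^n$ of $p_{\lambda^n}$ converge to $q$, and the risks $e^n=S_{p_{\lambda^n}}(q^n)$ converge to $e$. The matrices $W^n$ with columns $W_{q^n,e^n}(p_i)$ converge to $W$, because each $F_{p_i}$ and $S_{p_i}$ is continuous. For large $n$, the $p_i$ and the normalized $\lambda^n$ therefore form a frame at $(q^n,e^n)\in\cA$.

It follows that $u_n\in\Omega$ for large $n$, and that $(q(u_n),e(u_n))\to(q,e)$. Moreover, $V^n=h(u_n)W^n$ and $W$ has full row rank, so $h(u_n)\to h(u)$. Thus $\Omega$ is open, and $q(\cdot)$, $e(\cdot)$, and $h(\cdot)$ are continuous.

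\medskip\noindent\textbf{Step 4: connectedness.}
We first show that the fiber $\Gamma(p_\lambda)$ is bounded. Otherwise this closed convex set contains a ray $\{u+tv:t\ge0\}$ with $v\ne0$. A positive combination of the convex functions $\ell_{p_i}$ is constant on the ray, so each $\ell_{p_i}$ is affine on it, with slope $\ip{V_i}{v}$. These slopes have $\lambda$-average zero. They are not all zero, because $V$ has rank $d$. Hence some $\ell_{p_i}$ is unbounded below, which contradicts Definition~\ref{def:surrogate}.

Next, let $(q^n,e^n)\to(q,e)$ in $\cA$, and let $u_n$ be any point of the fiber over $(q^n,e^n)$. We claim that a subsequence of $(u_n)$ converges to a point of the fiber over $(q,e)$. Define $W^n$ as in Step~3, and now let $\lambda^n$ be the projection of $\lambda$ onto $\ker W^n$. Then $\lambda^n\to\lambda$, and $u_n$ minimizes $\ell_{p_{\lambda^n}}$ for large $n$ by \eqref{eq:gradient}. These convex functions converge to $\ell_{p_\lambda}$ uniformly on compact sets. Take an open ball centered at $u$ that contains $\Gamma(p_\lambda)$. For large $n$, $\ell_{p_{\lambda^n}}$ is larger everywhere on the boundary of the ball than at $u$, so $u_n$ lies in the ball by convexity. Every limit point of $(u_n)$ minimizes $\ell_{p_\lambda}$, which proves the claim.

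Finally, let $\chi:\Omega\to\{0,1\}$ be continuous. It is constant on each convex fiber, so it defines a function on $\cA$. By the claim, this function is continuous. It is constant because $\cA$ is connected. Hence $\Omega$ is connected.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:direction}}

In this subsection and the next, $\cY=\R$ and $d=k+1$. For a gapped distribution $\nu$, define the open set
\[
\Omega_\nu=\{u\in\Omega:q(u)\in Q_\nu,\ e(u)>R(\nu)\}.
\]
Raising the largest atom of $\nu$ enlarges its box and increases its risk continuously to $+\infty$. Thus
\begin{equation}
\label{eq:raise}
\text{for every }\rho\ge R(\nu)\text{ there is a gapped }\nu'\text{ with }R(\nu')=\rho\text{ and }Q_{\nu'}\supseteq Q_\nu.
\end{equation}
In particular, every pair in $Q_\nu\times(R(\nu),\infty)$ lies in $\cA$ and is attained by a point of $\Omega_\nu$. The sets $\Omega_\nu$ cover $\Omega$: given $u$, take a gapped distribution that witnesses $(q(u),e(u))\in\cA$ and lower its largest atom slightly.

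For two points $u,u'$, we abbreviate $b=b(u)$, $b'=b(u')$, $e=e(u)$, and $e'=e(u')$.

\begin{lemma}
\label{lem:monotone}
For all $u,u'\in\Omega_\nu$ and all $\rho\ge R(\nu)$,
\begin{align}
(\rho-e)\ip{b}{u-u'}&\ge(\rho-e')\ip{b'}{u-u'},\label{eq:mono-rho}\\
\ip{b-b'}{u-u'}&\ge0.\label{eq:mono-b}
\end{align}
On each open ball in $\Omega_\nu$, the field $b$ is the gradient of a continuously differentiable convex function.
\end{lemma}

\begin{proof}
Take $\nu'$ from \eqref{eq:raise}, and let $p_n\in\cP_0$ approximate it as in \eqref{eq:approx}. By \eqref{eq:gapped} and \eqref{eq:gradient},
\[
\nabla\ell_{p_n}(u)\longrightarrow(\rho-e(u))\,b(u)
\]
uniformly on compact subsets of $\Omega_\nu$. Each $\ell_{p_n}$ is convex on $\R^d$, so $\ip{\nabla\ell_{p_n}(u)-\nabla\ell_{p_n}(u')}{u-u'}\ge0$. The limit of this inequality is \eqref{eq:mono-rho}. Dividing by $\rho$ and letting $\rho\to\infty$ gives \eqref{eq:mono-b}.

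On a ball, a locally uniform limit of gradients of continuously differentiable convex functions is again such a gradient. To see this, normalize the functions to vanish at the center and integrate along segments. Apply this first as $n\to\infty$, and then to the fields $(1-e(u)/\rho)\,b(u)$ as $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
The field $b$ is continuous, and it never vanishes because $h$ is invertible. Let $B$ be an open ball of radius $2r$ inside some $\Omega_\nu$. Write $b=\nabla A$ on $B$, with $A$ convex.

We first show that
\begin{equation}
\label{eq:hyperplane}
u,u'\in B\ \text{ and }\ \ip{b'}{u-u'}=0\quad\Longrightarrow\quad b=b'.
\end{equation}
Under this hypothesis, \eqref{eq:mono-rho} reads $(\rho-e)\ip{b}{u-u'}\ge0$. Since $e>R(\nu)$, we can choose $\rho$ on either side of $e$. Hence $\ip{b}{u-u'}=0$. The gradient inequalities for $A$ at $u$ and at $u'$ now give $A(u)=A(u')$. The convex function $A-\ip{b'}{\cdot}$ is minimized over $B$ at $u'$ and takes the same value at $u$. Its gradient therefore vanishes at $u$, which proves \eqref{eq:hyperplane}.

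Now let $u,u'$ lie in the concentric open ball of radius $r$, and let $\Pi$ be the orthogonal projection onto $(b')^\perp$. For any $\tau\perp b'$ with $\|\tau\|\le r$, we have $b(u'+\tau)=b'$ by \eqref{eq:hyperplane}. Applying \eqref{eq:mono-b} to $u$ and $u'+\tau$ gives
\[
\ip{b}{\tau}\le\ip{b-b'}{u-u'}.
\]
Maximizing over $\tau$, we obtain
\[
r\,\|\Pi b\|\le\|b-b'\|\,\|u-u'\|.
\]
As $u\to u'$, the right side is $o(\|u-u'\|)$ by continuity of $b$. For $u$ near $u'$ we have $\ip{b}{b'}>0$, and then the distance between $b/\|b\|$ and $b'/\|b'\|$ is at most $2\|\Pi b\|/\|b\|$. Thus the unit field $b/\|b\|$ has derivative zero at $u'$.

Such balls cover $\Omega$, which is open and connected. The unit field is therefore a constant $\xi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:profile}}

\begin{proof}
Write $s(u)=\ip{\xi}{u}$.

\medskip\noindent\textbf{Step 1: the derivative of the profile.}
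Let $p\in\cP_0$ and $u\in\Omega$ satisfy $q(u)=q^p$. By \eqref{eq:gradient},
\[
\nabla\ell_p(u)=\beta(u)(R(p)-e(u))\,\xi.
\]
Hence $u$ minimizes $\ell_p$ on the hyperplane through $u$ orthogonal to $\xi$. The convex function $\Phi_p$ lies below $t\mapsto\ell_p(u+(t-s(u))\xi)$ and touches it at $t=s(u)$, where the latter is differentiable. So $\Phi_p$ is differentiable at that point, and
\begin{equation}
\label{eq:profile-local}
\Phi_p'(s(u))=\beta(u)(R(p)-e(u)).
\end{equation}

Suppose that $u,u'\in\Omega$ have $q(u)=q(u')$ and $s(u)=s(u')$. Then \eqref{eq:profile-local} gives $\beta(u)(R(p)-e)=\beta(u')(R(p)-e')$ for every $p\in\cP_0$ with $q^p=q(u)$. By Lemma~\ref{lem:frame}, $R(p)$ takes more than one value on these distributions. Hence $\beta(u)=\beta(u')>0$ and $e=e'$. We record this as
\begin{equation}
\label{eq:injective}
q(u)=q(u')\ \text{ and }\ e\ne e'\quad\Longrightarrow\quad s(u)\ne s(u').
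\end{equation}

\medskip\noindent\textbf{Step 2: order.}
For any gapped distribution $\pi$ and any $u,u'\in\Omega_\pi$, we claim that
\begin{equation}
\label{eq:order}
e<e'\quad\Longrightarrow\quad s(u)>s(u')\ \text{ and }\ \beta(u)\ge\beta(u').
\end{equation}
Taking $\rho=e$ in \eqref{eq:mono-rho} gives $(e'-e)\beta(u')(s(u)-s(u'))\ge0$, so $s(u)\ge s(u')$. To obtain strictness, choose $u_1,u_2\in\Omega_\pi$ with $q(u_1)=q(u_2)$ and $e<e(u_1)<e(u_2)<e'$. The weak inequality and \eqref{eq:injective} give
\[
s(u)\ge s(u_1)>s(u_2)\ge s(u').
\]
The inequality for $\beta$ now follows from \eqref{eq:mono-b}.

For $t>R(\pi)$, consider the set of values of $s$ on $\{u\in\Omega_\pi:e(u)=t\}$. By \eqref{eq:order}, the convex hulls of these sets are intervals with pairwise disjoint interiors. So all but countably many of them are single points. The same argument applies to $\beta$. Thus, for all but countably many $t>R(\pi)$, both $s$ and $\beta$ are constant on $\{u\in\Omega_\pi:e(u)=t\}$.

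\medskip\noindent\textbf{Step 3: translation to $-\infty$.}
Let $\delta>0$ be smaller than every distance between consecutive atoms of $\nu$. For $n\ge0$, let $\nu_n$ be $\nu$ translated by $-n\delta$. Then $R(\nu_n)=R(\nu)-n\delta$, and the boxes of $\nu_n$ and $\nu_{n+1}$ intersect. Let $E$ be $(R(\nu),\infty)$ with the exceptional values of Step~2 removed for every $\nu_n$. Only countably many values are removed.

Fix $e\in E$. For each $n$, both $s$ and $\beta$ are constant on $\{u\in\Omega_{\nu_n}:e(u)=e\}$. Consecutive sets of this form intersect, because the boxes do. The constants therefore do not depend on $n$. Call them $s_e$ and $\beta_e$. By \eqref{eq:order}, $s_e$ is strictly decreasing in $e$.

Let $e<e'$ lie in $E$. Apply \eqref{eq:mono-rho} in $\Omega_{\nu_n}$ and divide by $s_e-s_{e'}>0$. This gives
\[
(\rho-e)\beta_e\ge(\rho-e')\beta_{e'}\qquad\text{for all }\rho\ge R(\nu)-n\delta.
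\]
Since $n$ is arbitrary, the inequality holds for all real $\rho$. The two sides must then have the same slope, so $\beta_e=\beta_{e'}$. Call the common value $\beta$.

Finally, if $q^p\in Q_\nu$ and $e\in E$, some $u\in\Omega_\nu$ has $(q(u),e(u))=(q^p,e)$. For this $u$, \eqref{eq:profile-local} is \eqref{eq:profile}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Finite $k$.}
The upper bounds follow from Proposition~\ref{prop:upper}, Example~\ref{eg:spectral}, and Proposition~\ref{prop:halfline}, since an interval other than $\R$ is bounded on at least one side. Proposition~\ref{prop:gradient} gives $d\ge k+1$. It remains to exclude $d=k+1$ when $\cY=\R$.

Suppose that such a surrogate exists. Fix a gapped $\nu$, and take $\beta$, $E$, and $s_e$ from Proposition~\ref{prop:profile}. By Lemma~\ref{lem:frame}, there are $p_1,p_2\in\cP_0$ with distinct quantile vectors in $Q_\nu$. Let $\bar p=(p_1+p_2)/2$. Each quantile of $\bar p$ lies between the corresponding quantiles of $p_1$ and $p_2$, so $q^{\bar p}\in Q_\nu$. Define
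\[
\gamma=R(\bar p)-\tfrac12R(p_1)-\tfrac12R(p_2),
\qquad
J(s)=\Phi_{\bar p}(s)-\tfrac12\Phi_{p_1}(s)-\tfrac12\Phi_{p_2}(s).
\]
Lemma~\ref{lem:concave} gives $\gamma>0$. Concavity of $\Phi_p(s)$ in $p$ gives $J(s)\ge0$ for all $s$.

Let $t<t'$ lie in $E$, and let $p\in\{p_1,p_2,\bar p\}$. Convexity of $\Phi_p$ and \eqref{eq:profile} give
\[
\beta(R(p)-t')\le\frac{\Phi_p(s_t)-\Phi_p(s_{t'})}{s_t-s_{t'}}\le\beta(R(p)-t).
\]
Using the lower bound for $\bar p$ and the upper bound for $p_1$ and $p_2$, we obtain
\[
J(s_t)-J(s_{t'})\ge\beta\big(\gamma-(t'-t)\big)(s_t-s_{t'}).
\]
Since $E$ is dense in $(R(\nu),\infty)$, it contains an increasing sequence $t_0<t_1<\cdots$ that tends to infinity with $t_{n+1}-t_n\le\gamma/2$. Summing the last inequality along this sequence and using $J\ge0$ yields
\[
J(s_{t_0})\ge\frac{\beta\gamma}{2}\,(s_{t_0}-s_{t_n})\qquad\text{for all }n.
\]
The decreasing sequence $(s_{t_n})$ is therefore bounded. A convex function that is finite on $\R$ has bounded slopes on bounded sets. However, $\Phi_{p_1}'(s_{t_n})=\beta(R(p_1)-t_n)\to-\infty$. This is a contradiction.

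\medskip\noindent\textbf{Infinite $k$.}
Suppose that $R$ has a convex surrogate of dimension $d$. Choose any $K$ levels in the support of $\mu$ in $(0,1)$, and let $\widetilde R$ be the average of their CVaRs. Take a frame for $\widetilde R$, with matrix $W$. Take $u\in\Gamma(p_\lambda)$ and a matrix $V$ of subgradients with $V\lambda=0$, as in Step~1 of the proof of Proposition~\ref{prop:gradient}.

For $c\in\ker V$ and small $t>0$, the point $u$ is optimal for both $p_{\lambda+tc}$ and $p_{\lambda-tc}$. The distribution $p_\lambda$ is a proper convex combination of these two, and $R$ takes the same value at all three. The concavity gap of $\CVaR_\alpha$ for this combination is nonnegative, is continuous in $\alpha\in(0,1)$, and has $\mu$-integral zero. It therefore vanishes at the $K$ chosen levels. By Lemma~\ref{lem:concave} applied to $\widetilde R$, the distributions $p_{\lambda+tc}$ and $p_\lambda$ have the same quantiles at these levels.

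Thus the first $K$ rows of $W$ vanish on $\ker V$. These rows are linearly independent, so $d\ge K$. Since $K$ is arbitrary, no convex surrogate exists.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
Suppose that such a surrogate exists in dimension $d$. By convexity, $\nabla L(u;y)$ is continuous in $u$. It is measurable in $y$, as a limit of difference quotients. Also by convexity, each coordinate difference quotient with step at most one lies between those with steps $-1$ and $1$, which are integrable. Hence $\nabla L(u;\cdot)$ is $p$-integrable and $\nabla\ell_p(u)=\E_p\nabla L(u;Y)$ for all $p\in\cP$. Taking $p=p_0$ shows that $\nabla L(u;\cdot)$ is locally Lebesgue integrable on $I$.

Let $\cP_1\subseteq\cP$ consist of the probability densities $p_0+\varphi$, with $\varphi\in C_c^\infty(I)$, that are positive on $I$. Each has a unique $\alpha_1$-quantile, which lies in $I$. A small perturbation that moves mass across the quantile of $p_0$ moves that quantile continuously. So there is a compact interval $T\subset I$ of positive length in which every point is the $\alpha_1$-quantile of some member of $\cP_1$.

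\medskip\noindent\textbf{Step 1: the gradient spans a step function.}
For $t\in T$, choose $p\in\cP_1$ with $\alpha_1$-quantile $t$, and choose $u_t\in\Gamma(p)$. Suppose that $\varphi\in C_c^\infty(I)$ satisfies
\[
\int\varphi(y)\,\mathrm dy=0,\qquad\int\varphi(y)\nabla L(u_t;y)\,\mathrm dy=0.
\]
For small $\varepsilon>0$, the densities $p\pm\varepsilon\varphi$ lie in $\cP_1$, and $u_t$ is optimal for both. Thus $R(p\pm\varepsilon\varphi)=R(p)$. By Lemma~\ref{lem:concave}, $t$ is also the $\alpha_1$-quantile of $p+\varepsilon\varphi$. Hence $\int\varphi(y)\mathbf 1\{y\le t\}\,\mathrm dy=0$.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. So there are $c_t\in\R$ and $v_t\in\R^d$ with
\begin{equation}
\label{eq:step}
\mathbf 1\{y\le t\}=c_t+\ip{v_t}{\nabla L(u_t;y)}\qquad\text{for almost every }y\in I.
\end{equation}

\medskip\noindent\textbf{Step 2: this can hold only for a null set of $t$.}
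For $\theta=(c,v,u)\in\R^{2d+1}$, let $G(\theta,y)=c+\ip{v}{\nabla L(u;y)}$. Put $\theta_t=(c_t,v_t,u_t)$. Fix an integer $M\ge1$, and define
\[
\omega_\delta(y)=\sup\big\{|G(\theta,y)-G(\theta',y)|:\ \|\theta\|,\|\theta'\|\le M,\ \|\theta-\theta'\|<\delta\big\}.
\]
Since $G$ is continuous in $\theta$, the supremum can be taken over a countable set, so $\omega_\delta$ is measurable. By uniform continuity on the ball, $\omega_\delta(y)\downarrow0$ as $\delta\downarrow0$ for each $y$. The Lebesgue measure of
\[
K_\delta=\{y\in T:\omega_\delta(y)\ge1\}
\]
therefore tends to zero as $\delta\downarrow0$.

Partition the ball $\{\|\theta\|\le M\}$ into finitely many pieces of diameter less than $\delta$. If $t<t'$ and $\theta_t,\theta_{t'}$ lie in the same piece, then \eqref{eq:step} shows that almost every point of $(t,t']$ lies in $K_\delta$. Hence, for each piece, the convex hull of the set of $t$ with $\theta_t$ in that piece is contained in $K_\delta$ up to a null set. Taking the union over the pieces, $\{t\in T:\|\theta_t\|\le M\}$ is contained in $K_\delta$ up to a null set. Letting $\delta\downarrow0$ shows that this set is null.

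The union of these sets over $M$ is $T$, which has positive length. This is a contradiction.
\end{proof}

\end{document}
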